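# A short proof of external and internal stability in set optimization under hereditary gamma convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give one short argument for the external and internal stability theorems of Karuna and Lalitha in set optimization. The feasible set is compact, the values of the perturbed maps lie in one compact set, and every subsequence of these maps gamma converges. Internal stability also requires a domination property. All the theorems follow from one elementary lemma, applied to the interior of the ordering cone or to the complement of its negative. The original proofs use gamma convergence along subsequences, although the printed definition does not guarantee it. An example shows that the theorems are false if that definition is taken literally.

*2010 Mathematics Subject Classification.* 49J53, 90C31, 49K40.

*Key words and phrases.* Set optimization, lower set order, Γ-convergence, external stability, internal stability.

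## 1. Introduction

In set optimization, feasible points are compared through their whole image sets, following Kuroiwa [10]; see [9] for an account of the subject. A basic question is how solutions behave when the problem is perturbed.

Gutiérrez et al. [2] introduced two notions of stability in the image space. External stability asks that solutions of the perturbed problems accumulate at a solution of the original problem. Internal stability asks that each original solution be recovered, up to equivalence, from solutions of the perturbed problems. Perturbations of the feasible set were treated in [2, 7]. Karuna and Lalitha [8] then perturbed the objective map, using a gamma convergence for set-valued maps. Their main results are an external stability theorem [8, Theorem 5.4] and two internal stability theorems [8, Theorems 6.6 and 6.8], each with its own argument by nested subsequences.

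Another approach to stability uses the scalarizing function of Hernández and Rodríguez-Marín [5]; see Han and Huang [4] and, recently, Han [3]. It requires scalar descriptions of the set relations and a continuity theorem for the scalarization. Stability is also the subject of Larrouy's preprint [11], with which we have not compared our argument.

In this note, we show that the three theorems of [8] come from a single fact: for an open set $G$, the non-inclusion $A\nsubseteq B+G$ passes to Painlevé–Kuratowski limits when the sets $A$ stay in a compact set. If $K$ is the ordering cone, then $G=\operatorname{int}K$ gives external stability and $G=Y\setminus(-K)$ gives internal stability. The proof uses one cluster point in the image space. It needs no scalarization and no result from [8].

The cluster point argument is standard in the theory of set convergence (see [1]), and for $G=\operatorname{int}K$ it underlies the proof of [8, Theorem 5.4]. Passing to the complement of a cone is also a familiar device in vector optimization. Our simplification is to run the argument directly for an arbitrary open set, after which internal stability needs no limit argument of its own.

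One correction is unavoidable. The proofs in [8] apply gamma convergence to subsequences of the maps, but the printed definition is not inherited by subsequences. With that definition taken literally, all three theorems are false. We prove them with gamma convergence understood as it is used in [8], and with no other change in the hypotheses.

Section 2 fixes the notation. Section 3 discusses gamma convergence and contains the counterexample and the lemma. Sections 4 and 5 treat external and internal stability, respectively, and Section 6 concludes.

## 2. Preliminaries

Let $S$ be a nonempty subset of a metric space $X$. Let $Y$ be a real metrizable topological vector space, and let $K\subseteq Y$ be a closed convex pointed cone with nonempty interior. For nonempty $M,N\subseteq Y$, put

$$M\preceq^l N\iff N\subseteq M+K,\qquad M\prec^l N\iff N\subseteq M+\operatorname{int}K.$$

We write $M\sim^l N$ when both $M\preceq^l N$ and $N\preceq^l M$.

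For nonempty sets $A_n$, the lower limit $\operatorname{Li}(A_n)$ consists of the limits of sequences $a_n\in A_n$, and the upper limit $\operatorname{Ls}(A_n)$ consists of their cluster points. Painlevé–Kuratowski convergence, written $A_n\xrightarrow{K}A$, means that $\operatorname{Li}(A_n)=\operatorname{Ls}(A_n)=A$. It passes to subsequences.

Let $F,F_n:S\rightrightarrows Y$ have nonempty values. We denote by (P) and $(\mathrm P_n)$ the problems of minimizing $F$ and $F_n$ over $S$, and by $\mathcal F$ and $\mathcal F_n$ their families of image sets. The following definitions are stated for (P) and apply equally to $(\mathrm P_n)$.

**Definition 2.1** ([8, 10]). A point $x\in S$ is

(a) *$l$-efficient* if $F(u)\preceq^l F(x)$ with $u\in S$ implies $F(x)\preceq^l F(u)$;

(b) *$l$-weak efficient* if $F(x)\nsubseteq F(u)+\operatorname{int}K$ for every $u\in S$.

These points form the sets $l\text{-Eff}(\mathcal F)$ and $l\text{-WEff}(\mathcal F)$. Their image sets form the families $l\text{-Min}(\mathcal F)$ and $l\text{-WMin}(\mathcal F)$. Whether $x$ is a solution depends only on $F(x)$.

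**Definition 2.2** ([6, 8]). The family $\mathcal F$ has

(a) the *$l$-domination property* if each $x\in S$ admits $u\in l\text{-Eff}(\mathcal F)$ with $F(u)\preceq^l F(x)$;

(b) the *$l$-weak domination property* if each $x\in S\setminus l\text{-WEff}(\mathcal F)$ admits $u\in l\text{-WEff}(\mathcal F)$ with $F(u)\prec^l F(x)$.

## 3. Convergence of set-valued maps

This section makes the convergence assumption precise and proves the lemma on which both kinds of stability rest.

**Definition 3.1** ([8, Definition 4.5]). The sequence $\{F_n\}$ *Γ-converges* to $F$ if, for each $x\in S$,

(a) some sequence $x_n\to x$ in $S$ satisfies $F_n(x_n)\xrightarrow{K}F(x)$;

(b) every sequence $x_n\to x$ in $S$ has a subsequence satisfying $F_{n_k}(x_{n_k})\xrightarrow{K}F(x)$.

We call the convergence *hereditary* if every subsequence of $\{F_n\}$ Γ-converges to $F$. Heredity is invoked explicitly in the proof of [8, Theorem 4.2]. It is also used in the proofs of [8, Theorems 5.4, 6.6 and 6.8], where (b) is applied after passing to a subsequence. The next example shows that it cannot simply be omitted.

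**Example 3.1.** Let $X=Y=\mathbb R$, $K=\mathbb R_+$, $S=[-1,1]$ and

$$F(x)=\{|x|\},\qquad F_n(x)=\begin{cases}\{-1\},&\text{if }x=(-1)^n,\\ \{|x|\},&\text{otherwise.}\end{cases}$$

Condition (a) holds with $x_n=(1-\frac1n)x$. Condition (b) holds because a convergent sequence differs from $(-1)^n$ for infinitely many $n$. The set $S$ is compact, all values lie in $[-1,1]$, and each $\mathcal F_n$ has both domination properties.

However, the only $l$-minimal or $l$-weak minimal set of $(\mathrm P_n)$ is $\{-1\}$, which is not a value of $F$. So no subsequence of these sets converges to a value of $F$, although (P) has the solution $0$. Thus [8, Theorems 5.4, 6.6 and 6.8] all fail under the literal reading of Definition 3.1.

If $S$ is compact and the convergence is hereditary, then every sequence $\{x_n\}$ in $S$ has a subsequence such that

$$x_{n_k}\to x\in S\quad\text{and}\quad F_{n_k}(x_{n_k})\xrightarrow{K}F(x). \tag{3.1}$$

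Indeed, take a convergent subsequence and apply (b) to the corresponding maps.

**Lemma 3.1.** *Let $G\subseteq Y$ be open, and let $A_k,B_k\subseteq Y$ be nonempty, with all the $A_k$ contained in one compact set. If $A_k\nsubseteq B_k+G$ for every $k$, then*

$$\operatorname{Ls}(A_k)\nsubseteq\operatorname{Li}(B_k)+G.$$

*Proof.* Choose $a_k\in A_k\setminus(B_k+G)$, and let $a\in\operatorname{Ls}(A_k)$ be a cluster point of $\{a_k\}$. If $b_k\in B_k$ and $b_k\to b$, then $a-b$ is a cluster point of $\{a_k-b_k\}$, a sequence in the closed set $Y\setminus G$. Hence $a\notin b+G$ for every $b\in\operatorname{Li}(B_k)$. □

## 4. External stability

Weak efficiency is by definition a non-inclusion of the kind in Lemma 3.1. This gives [8, Theorem 5.4] at once.

**Theorem 4.1.** *Suppose that*

(i) *$S$ is compact;*

(ii) *$\{F_n\}$ Γ-converges hereditarily to $F$;*

(iii) *$\operatorname{cl}\big(\bigcup_{n\in\mathbb N}\bigcup_{x\in S}F_n(x)\big)$ is compact.*

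*If $F_n(x_n)\in l\text{-WMin}(\mathcal F_n)$ for all $n$, then some subsequence satisfies $x_{n_k}\to x\in S$ and $F_{n_k}(x_{n_k})\xrightarrow{K}F(x)$, with $F(x)\in l\text{-WMin}(\mathcal F)$.*

*Proof.* Take $\{n_k\}$ and $x$ as in (3.1). Given $u\in S$, Definition 3.1(a) provides $u_n\in S$ with $F_n(u_n)\xrightarrow{K}F(u)$. By weak efficiency, $F_n(x_n)\nsubseteq F_n(u_n)+\operatorname{int}K$. Lemma 3.1, applied along $\{n_k\}$, gives $F(x)\nsubseteq F(u)+\operatorname{int}K$. □

**Remark 4.1.** Conditions (i) and 3.1(b) enter only through (3.1), which is itself part of the conclusion. So under (iii) and Definition 3.1(a) alone, the conclusion holds for a given sequence of $l$-weak efficient solutions *if and only if* that sequence has a subsequence satisfying (3.1). In particular, under the literal definition the theorem remains true whenever $\{x_n\}$ converges.

The corresponding statement in the decision space is [8, Corollary 5.2].

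**Corollary 4.1.** *Under (i)–(iii), if the sets $l\text{-WEff}(\mathcal F_n)$ are nonempty, then $\operatorname{Ls}(l\text{-WEff}(\mathcal F_n))\subseteq l\text{-WEff}(\mathcal F)$.*

*Proof.* If $x_{n_k}\in l\text{-WEff}(\mathcal F_{n_k})$ and $x_{n_k}\to x$, apply Theorem 4.1 to $\{F_{n_k}\}$, which also satisfies (i)–(iii). □

## 5. Internal stability

The order $\preceq^l$ can also be expressed through non-inclusions. For the open set $G=Y\setminus(-K)$, any $y\in Y$ and any $A\subseteq Y$,

$$y\in A+K\iff A\nsubseteq y+G, \tag{5.1}$$

since both sides say that $A$ meets $y-K$. Lemma 3.1 therefore also yields [8, Theorems 6.6 and 6.8], which are the two cases of the next theorem.

**Theorem 5.1.** *Assume (i)–(iii) of Theorem 4.1, and let $x\in S$. In each case below, there are a sequence $\{u_n\}\subseteq S$, a subsequence $\{u_{n_k}\}$ and $u\in S$ with $u_{n_k}\to u$ and $F_{n_k}(u_{n_k})\xrightarrow{K}F(u)$, having the stated properties.*

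(1) *If every $\mathcal F_n$ has the $l$-domination property and $F(x)\in l\text{-Min}(\mathcal F)$, then $F_n(u_n)\in l\text{-Min}(\mathcal F_n)$ for all $n$, and $F(u)\sim^l F(x)$.*

(2) *If every $\mathcal F_n$ has the $l$-weak domination property, then $F_n(u_n)\in l\text{-WMin}(\mathcal F_n)$ for all $n$, and $F(u)\preceq^l F(x)$.*

*Proof.* Definition 3.1(a) provides $x_n\in S$ with $F_n(x_n)\xrightarrow{K}F(x)$. Domination gives a solution $u_n$ of the required kind with $F_n(x_n)\subseteq F_n(u_n)+K$; in case (2), take $u_n=x_n$ if $x_n$ is already $l$-weak efficient. Apply (3.1) to $\{u_n\}$ to obtain $\{n_k\}$ and $u$.

Each $y\in F(x)$ is a limit of points $y_n\in F_n(x_n)$, and $F_n(u_n)\nsubseteq y_n+G$ by (5.1). Lemma 3.1, applied along $\{n_k\}$, gives $F(u)\nsubseteq y+G$, that is, $y\in F(u)+K$. Hence $F(u)\preceq^l F(x)$. In case (1), minimality of $F(x)$ gives the reverse relation. □

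Case (2) does not need the assumption $F(x)\in l\text{-WMin}(\mathcal F)$ made in [8]. The theorem and its proof also remain valid if (i) and (ii) are replaced by Definition 3.1(a) and the requirement that every sequence in $S$ have a subsequence satisfying (3.1).

In the decision space, we obtain [8, Corollary 6.6] along the whole sequence.

**Corollary 5.1.** *Assume (i)–(iii), and let every $\mathcal F_n$ have the $l$-domination property. If $x\in l\text{-Eff}(\mathcal F)$ and $F(u)\sim^l F(x)$ holds only for $u=x$, then $x\in\operatorname{Li}(l\text{-Eff}(\mathcal F_n))$.*

*Proof.* Theorem 5.1(1) applies to every subsequence of $\{F_n\}$ and always gives $u=x$. So every subsequence of the distances $d(x,l\text{-Eff}(\mathcal F_n))$ has a further subsequence tending to $0$. Hence these distances tend to $0$. □

## 6. Conclusion

Under hereditary gamma convergence and the compactness assumptions of [8], external stability follows from one limit rule for non-inclusions. With a domination property, internal stability follows from the same rule. The proofs use only that $K$ is closed and contains the origin, so convexity and pointedness play no role. Example 3.1 shows that the printed definition of gamma convergence is too weak for these theorems, and Remark 4.1 identifies exactly when the external conclusion survives under it.
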